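# On Selection Bias, Higher-Order Bootstraps, and the Distance to the Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** When many normal means are estimated at once, the ordered estimates are biased. Simon and Simon (2013) defined an oracle that removes this bias rank by rank. They approximated it by first- and second-order bootstraps and raised the possibility of higher orders. We determine how far this approach can go as the number $p$ of means grows. We allow any linear combination of nested bootstrap levels, of any order, whose weights do not depend on the data or the rank and have total size polynomial in $p$. Every such correction has a risk per coordinate that exceeds the oracle's by a constant for some vector of means with entries 0 and 1. If the bootstrap resamples with a small variance $\delta$ and the means are bounded by $M\ge1$, the best worst-case excess is $\exp\{-\Theta(\delta^{-1/2}+(M\delta)^{-2/3})\}$. The ordinary iterated bootstrap, suitably stopped, attains this order of exponent. When no common bound is imposed on the means, the lower bound also survives any fixed linear smoothing across ranks.

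## 1 Introduction

A study that measures thousands of effects will overstate its largest ones, because a large estimate tends to contain a large error. The best understood remedy is empirical Bayes. Efron (2011) corrects the estimates through Tweedie's formula. For bounded means, the estimators of Brown and Greenshtein (2009) and Jiang and Zhang (2009) asymptotically match the best coordinatewise rule.

Simon and Simon (2013) proposed a frequentist remedy. They attach a bias to each rank, show that subtracting it lowers the risk, and estimate it by the parametric bootstrap. The method needs no density estimate. It has been extended to dependent statistics by Tan, Simon and Witten (2014) and to intervals by Morrison and Simon (2018). In the original Gaussian simulations, a second level of resampling closed part of the gap to the oracle. The authors reported no gain from further levels and pointed to a tradeoff between bias and variance.

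One might hope that better weights on the levels would close the gap. Iterating the bootstrap (Hall and Martin, 1988) works very well for smooth functionals of a Gaussian mean (Koltchinskii and Zhilova, 2021). It can diverge in the binomial model (Jiao and Han, 2020), but that result concerns one particular choice of weights. Other weights are routine in simulation-extrapolation (Cook and Stefanski, 1994), which has been applied to distribution functions by Stefanski and Bay (1996) and to quantiles of effect sizes by Li et al. (2026). We know of no earlier lower bound for the selection bias problem that covers all orders and weights.

In this paper we show that no deterministic, rank-independent weights of polynomial size close the gap, even when the means take only two known values. The obstruction is bias alone. We then let the bootstrap add less noise than the data contain, and find the best worst-case gap for bounded means up to constants in the exponent. We also extend the lower bound to fixed linear smoothers, for compactly supported distributions of means with no common bound. Finally, we show that some limit on the size of the weights is necessary.

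The main work is in the lower bound. The upper bound uses complex-analytic estimates of a kind developed for diffusion models by Gao and Jiao (2026); see Gatmiry, Chen and Salim (2026) for related derivative bounds. Gao and Jiao also show that their radii of analyticity are sharp. That does not yield our lower bound, since a function with a small radius of analyticity can still be continued.

## 2 Selection Bias and Regret

We observe independent $z_i\sim N(\mu_i,1)$, $i=1,\dots,p$, with fixed means. Let $i(k)$ be the index of the $k$-th smallest observation $z_{(k)}$. We identify a vector in $\mathbb R^p$ with a step function on $p$ equal cells of $(0,1)$, and write $\|\cdot\|$ for the norm of $L^2(0,1)$. Thus $\|x\|^2=p^{-1}\sum_k x_k^2$, and the naive estimate $z$ has risk 1. As usual, $\phi$ and $\Phi$ are the standard normal density and distribution function.

For $x\in\mathbb R^p$ and $v>0$, draw $\xi\sim N(0,I_p)$ and let $i^*(k)$ be the index of the $k$-th smallest entry of $x+\sqrt v\,\xi$. The selection bias per unit of variance is
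$$\beta_k(x;v)=v^{-1/2}\,\mathrm E[\xi_{i^*(k)}].$$
The oracle of Simon and Simon subtracts $\beta_k(\mu;1)$ from $z_{(k)}$ and has risk $1-\|\beta(\mu;1)\|^2$. A correction $\hat\beta$ computed from the data gives the estimates $\hat\mu_{i(k)}=z_{(k)}-\hat\beta_k$. Its *regret* is
$$R_p(\hat\beta,\mu)=\mathrm E\|\hat\mu-\mu\|^2-\bigl(1-\|\beta(\mu;1)\|^2\bigr).$$

### 2.1 Corrections of Higher Order

Conditioning on the total added noise shows that, for an independent standard normal vector $\xi'$,
$$\mathrm E\,\beta(x+\sqrt{v'}\,\xi';v)=\beta(x;v+v').\tag{1}$$
So the $j$-th nested level of a bootstrap that resamples with variance $\delta$ computes $\beta(z;j\delta)$. We study the *weighted corrections*
$$\hat\beta=\sum_{j=1}^m c_j\,\beta(z;j\delta),\qquad c_j\in\mathbb R.\tag{2}$$
The iterated bootstrap of order $m$ has $c_j=(-1)^{j-1}\binom mj$, and order 0 means no correction. The two estimators of Simon and Simon are the cases $\delta=1$, $m=1,2$.

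Let $\mathcal W_p(\delta,A)$ be the set of corrections (2) with deterministic weights satisfying $\sum_j|c_j|\le p^A$. The order is unrestricted, and both order and weights may change with $p$. We treat the bootstrap expectations as exact. Unbiased Monte Carlo approximation only adds risk, so our lower bounds cover it as well.

### 2.2 The Limit of Many Means

For a distribution $G$, let $F_s$ and $f_s$ be the distribution function and density of $G*N(0,s)$. Tweedie's correction at quantile $t$ is
$$b_G(s,t)=-\frac{f_s'}{f_s}\bigl(F_s^{-1}(t)\bigr).$$
We write $b_G(s)$ for this function of $t$. If $\mu\sim G$ and $\xi\sim N(0,1)$, then $-f_s'/f_s$ is the regression of $s^{-1/2}\xi$ on $\mu+\sqrt s\,\xi$. Jensen's inequality gives
$$\|b_G(s)\|^2\le s^{-1},\qquad \int_0^1 b_G(s,t)^4\,dt\le3s^{-2}.\tag{3}$$
The same bounds hold for $\beta(x;s)$.

Simon and Simon proved that their bias converges to Tweedie's correction for bounded i.i.d. means, and expected the same for fixed means. We use the following version as a tool.

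**Lemma 2.1.** *Suppose the empirical distribution of $\mu\in\mathbb R^p$ converges weakly to $G$. Then for each $v>0$,*
$$\|\beta(\mu;v)-b_G(v)\|\to0,\qquad \mathrm E\|\beta(z;v)-b_G(1+v)\|^2\to0.$$
*If a correction satisfies $\mathrm E\|\hat\beta-d\|^2\to0$ for a fixed $d\in L^2(0,1)$, then $R_p(\hat\beta,\mu)\to\|d-b_G(1)\|^2$.*

Put $c_0=-1$ and $s_j=1+j\delta$. For fixed weights the limiting regret is therefore $\|D_G\|^2$, where
$$D_G=\sum_{j=0}^m c_j\,b_G(s_j).\tag{4}$$
In other words, the bootstrap extrapolates $b_G$ from $s_1,\dots,s_m$ back to $s=1$. The oracle's limiting risk, $1-\|b_G(1)\|^2$, is the Bayes risk under $G$, which empirical Bayes attains for bounded means.

### 2.3 Simple Example

If $G=N(0,\tau^2)$, then $b_G(s,t)=(s+\tau^2)^{-1/2}\Phi^{-1}(t)$. For the iterated bootstrap with $\delta=1$ this gives
$$\|D_G\|=\frac1{\sqrt\pi}\int_0^\infty(1-e^{-x})^m e^{-(1+\tau^2)x}x^{-1/2}\,dx.$$
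Under the global null, the limiting regrets of the first two orders are $0.086$ and $0.027$. Simon and Simon's simulated risks there are $0.10$ and $0.04$. The integral tends to zero as $m\to\infty$, uniformly in $\tau$. For normally distributed effects, then, higher orders do approach the oracle.

### 2.4 A Floor on the Regret

The picture changes when an unknown fraction of the features share a common effect.

**Theorem 2.2.** *For each $A>0$ there is a constant $C_A$ such that, for all $a\ge1$ and $0<\delta\le1$,*
$$\liminf_{p\to\infty}\ \inf_{\hat\beta\in\mathcal W_p(\delta,A)}\ \max_{\mu\in\{0,a\}^p}R_p(\hat\beta,\mu)\ \ge\ \exp\bigl\{-C_A\bigl(a^2+(a\delta)^{-2/3}\bigr)\bigr\}.$$

With $a=\delta=1$ this is a positive constant, whatever the order. The unfavorable means need not be tailored to the weights. The proof gives the same bound for the average regret when $w$ is uniform on $(0,1)$ and each mean independently equals $a$ with probability $w$.

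The idea is to integrate $b_G(s,t)$ against a test function of $w$ and $t$, which leaves a function of $u=a/\sqrt s$. We show that a close approximation to $e^{i\omega u}$ arises from a test function of norm at most $\exp\{C(a^2+|\omega|^{2/3})\}$. Because this cost is subexponential in $\omega$, weights with small regret would have to extrapolate even certain compactly supported functions accurately. No weights can do that for a function that vanishes at every bootstrap level but not at $s=1$. The details are in the appendix.

### 2.5 Resampling with Less Noise

The floor falls as $\delta$ decreases, and Theorem 2.2 gives the right rate. Define
$$\Gamma=\max\bigl\{\delta^{-1/2},\,(M\delta)^{-2/3}\bigr\}.$$

**Theorem 2.3.** *Let $M\ge1$, $0<\delta\le1$ and $A>0$. Then*
$$\liminf_{p\to\infty}\ \inf_{\hat\beta\in\mathcal W_p(\delta,A)}\ \sup_{\mu\in[-M,M]^p}R_p(\hat\beta,\mu)\ \ge\ e^{-2C_A\Gamma}.$$
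*Conversely, there are absolute constants $C,\kappa>0$ such that the iterated bootstrap with resampling variance $\delta$ and order $\lfloor\kappa\Gamma\rfloor$ satisfies*
$$\limsup_{p\to\infty}\ \sup_{\mu\in[-M,M]^p}R_p(\hat\beta,\mu)\ \le\ Ce^{-\kappa\Gamma}.$$

For small $\delta$, the binomial weights are thus optimal up to the constant in the exponent. For fixed $M$ the exponent has order $\delta^{-2/3}$. Once $M\ge\delta^{-1/4}$ it has order $\delta^{-1/2}$, regardless of $M$.

## 3 Extensions to General Corrections

Simon and Simon smooth their bias estimates. One could also let the weights vary with the rank. To cover fixed linear versions of both, let $T_1,\dots,T_m$ be bounded linear operators on $L^2(0,1)$ that do not depend on $p$ or on the data. Take $\hat\beta_k$ to be the average of $\sum_jT_j\beta(z;j\delta)$ over the $k$-th cell.

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. For every $0<\delta\le1$, every $m$ and all such $T_1,\dots,T_m$, there is a compactly supported $G$ for which*
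$$\lim_{p\to\infty}R_p(\hat\beta,\mu)\ge\exp(-C\delta^{-1/2})$$
*whenever the empirical distribution of $\mu$ converges weakly to $G$.*

Here the support of $G$ may depend on the operators.

In another direction, the restriction on the size of the weights in Theorems 2.2 and 2.3 cannot simply be dropped. Let $\mathcal W_p(1,\infty)$ contain all corrections (2) with $\delta=1$.

**Theorem 3.2.** *For every finite $M$,*
$$\limsup_{p\to\infty}\ \inf_{\hat\beta\in\mathcal W_p(1,\infty)}\ \sup_{\mu\in[-M,M]^p}R_p(\hat\beta,\mu)\le0.$$

By Theorem 2.2, weights that achieve this for $M\ge1$ must outgrow every power of $p$.

## 4 Discussion

For the bootstrap as originally proposed, the worst-case gap to the oracle persists as the number of features grows. It is not removed by more Monte Carlo samples, more levels, or better deterministic weights of polynomial size. Reducing the resampling variance does help. The first-order correction then has limiting regret $O(\delta^2)$, by (10) below, and higher orders improve this to the rate in Theorem 2.3.

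We have not evaluated the constants, and our proof would give a very small numerical floor. The results also leave out nonlinear steps, such as clipping the estimates or choosing the weights from the data. Some such exclusion is unavoidable, since empirical Bayes attains the oracle's risk. The sharp constants in the exponent remain open.

## 5 Appendix

The letter $C$ denotes a constant that may change from line to line.

### 5.1 Proof of Lemma 2.1

For the first claim we may take $v=1$ by scaling. Fix $t\in(0,1)$ and $0<\varepsilon\le1$. Put $k=\lceil pt\rceil$ and $J=[F_1^{-1}(t)-\varepsilon,F_1^{-1}(t)+\varepsilon]$. Let $N(y)$ count the observations below $y$, and let $N_i(y)$ be the same count without $z_i$. For $n=0,1$,
$$\mathrm E\bigl[(z_{(k)}-\mu_{i(k)})^n;\ z_{(k)}\in J\bigr]=\sum_i\int_J(y-\mu_i)^n\phi(y-\mu_i)\,\mathrm P\{N_i(y)=k-1\}\,dy.$$
By Hoeffding's inequality, $\mathrm P(z_{(k)}\notin J)$ is exponentially small in $p$. Also $\mathrm E(z_{(k)}-\mu_{i(k)})^2\le p$. So the left side is $1+o(1)$ for $n=0$, and $\beta_k(\mu;1)+o(1)$ for $n=1$.

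A sum of independent Bernoulli variables with variance $V$ has characteristic function bounded by $e^{-V(1-\cos\theta)}$. By Fourier inversion, its consecutive point probabilities differ by at most $C/V$. A positive fraction of the means lie in a bounded interval, so $\operatorname{var}N_i(y)\ge p/C$ on $J$ for large $p$, with $C$ independent of $\varepsilon$.

Now $\mathrm P\{N(y)=k\}$ is a convex combination of $\mathrm P\{N_i(y)=k-1\}$ and $\mathrm P\{N_i(y)=k\}$. We may therefore substitute it in the display, with total error $O(\varepsilon)$. Writing $\bar f=p^{-1}\sum_i\phi(\cdot-\mu_i)$ and $d\nu=p\,\mathrm P\{N(y)=k\}\,dy$, we get
$$\int_J\bar f\,d\nu=1+O(\varepsilon)+o(1),\qquad-\int_J\bar f'\,d\nu=\beta_k(\mu;1)+O(\varepsilon)+o(1).$$
Uniformly on $J$, we have $-\bar f'/\bar f=b_G(1,t)+O(\varepsilon)+o(1)$. Hence $\beta_k(\mu;1)\to b_G(1,t)$. The fourth-moment bound in (3) turns this into convergence in $L^2$.

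The empirical distribution of $z$ converges in probability to $G*N(0,1)$. The second claim follows from the first and bounded convergence.

For the last claim, let $e_k=z_{(k)}-\mu_{i(k)}$. Then $\mathrm E\|e\|^2=1$ and $\mathrm Ee=\beta(\mu;1)$, so
$$\mathrm E\|e-d\|^2=1-\|\beta(\mu;1)\|^2+\|d-\beta(\mu;1)\|^2.$$
The risk $\mathrm E\|e-\hat\beta\|^2$ differs from this by $o(1)$. ∎

### 5.2 The Extrapolation Bound

Let $G_w$ put mass $1-w$ at $0$ and mass $w$ at $a$, and write $D_w=D_{G_w}$. For an integer $r\ge1$, let $H^r$ be the $L^2$ Sobolev space and define
$$\|D\|_{-r}=\sup\Bigl\{\Bigl|\int_0^1D\psi\Bigr|:\|\psi\|_{H^r(0,1)}\le1\Bigr\},\qquad \mathcal D^2=\int_0^1\|D_w\|_{-r}^2\,dw.$$
Note that $\|D\|_{-r}\le\|D\|$. Working with this weaker norm will let the weights grow with $p$.

**Proposition 5.1.** *There is a constant $C$, depending only on $r$, such that for all $a\ge1$, $0<\delta\le1$, $m\ge0$ and real $c_1,\dots,c_m$,*
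$$\mathcal D\ge\exp\bigl\{-C\bigl(a^2+(a\delta)^{-2/3}\bigr)\bigr\}.$$

Constants in this subsection depend only on $r$. Put $u_j=a/\sqrt{s_j}\in(0,a]$, and define a linear functional on $C^1$ functions of $u$ by
$$\Lambda(\rho)=\sum_{j=0}^m c_js_j^{-1/2}\{\rho(u_j)-u_j\rho'(u_j)\}.$$
We will bound $\Lambda$ in terms of $\mathcal D$. The first step continues the normal quantile function into the open upper half-plane $\mathbb H$. Let
$$\mathcal X=\{y\in\mathbb C:\ \operatorname{Im}y\ge0,\ |\operatorname{Im}(y^2)|\le3\pi\}.$$

**Lemma 5.2.** *There is a holomorphic branch $\Phi^{-1}:\mathbb H\to\mathcal X$ that extends continuously to the usual $\Phi^{-1}$ on $(0,1)$.*

*Proof.* For $\operatorname{Re}y\ge0$ write $1-\Phi(y)=\phi(y)\mathcal M(y)$, where $\mathcal M(y)=\int_0^\infty e^{-yv-v^2/2}dv$. Integration by parts gives $y\mathcal M(y)=1+O(1/|y|)$.

We also have $\operatorname{Re}\mathcal M>0$. Indeed, $\mathcal M(y)=\mathrm E(y+i\xi)^{-1}$ for $\operatorname{Re}y>0$ and standard normal $\xi$, while $\operatorname{Re}\mathcal M(it)=\sqrt{\pi/2}\,e^{-t^2/2}$. So
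$$\theta(y)=\tfrac12\operatorname{Im}(y^2)-\arg\mathcal M(y),\qquad|\arg\mathcal M|<\pi/2,$$
is a continuous determination of $-\arg(1-\Phi(y))$.

Let $\Omega$ be the component of $\{\operatorname{Im}\Phi>0\}$ that contains the positive imaginary axis. It avoids the real axis and is symmetric under $y\mapsto-\bar y$. Any point of its right half can be joined to the imaginary axis within that half. Along such a path $\sin\theta>0$, and on the axis $|\theta|<\pi/2$. Hence $0<\theta<\pi$ throughout, which gives $\Omega\subset\mathcal X$.

As $y\to\infty$ in the right half of $\Omega$, we have $|\operatorname{Re}y^2|\sim|y|^2$ and $|1-\Phi(y)|\asymp e^{-\operatorname{Re}y^2/2}/|y|$. So $\Phi(y)$ can accumulate only at $1$ or $\infty$. In the left half it can accumulate only at $0$ or $\infty$. At finite boundary points $\Phi$ is real.

Thus $\Phi:\Omega\to\mathbb H$ is proper. Since $\Phi'\ne0$, it is a covering map, and hence a bijection. Finally, $\Phi'>0$ on $\mathbb R$, so $\Omega$ contains the upper half of a neighborhood of $\mathbb R$. This gives the boundary values. ∎

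For an entire function $g$, put
$$[g]=\max_{j\le r+2}\ \sup_{y\in\mathcal X}e^{(r+3)|y|^2}|g^{(j)}(y)|.$$

**Lemma 5.3.** *If $[g]$ and $[h]$ are finite and $\rho(u)=\int_{\mathbb R}g(y)h(y-u)\,dy$, then $|\Lambda(\rho)|\le C[g][h]\,\mathcal D$.*

*Proof.* Let $\tilde g=g\circ\Phi^{-1}$ on $\mathbb H$. With $X=\Phi(y)$, we have $d/dX=\phi(y)^{-1}d/dy$ and $1+|X|\le Ce^{|y|^2}$. Therefore
$$|\tilde g^{(j)}(X)|\le C[g]/(1+|X|),\qquad j\le r+2.$$
These derivatives lie in the Hardy space of $\mathbb H$, so the Paley–Wiener theorem gives
$$\tilde g(X)=\int_0^\infty\alpha(\zeta)e^{i\zeta X}d\zeta,\qquad\int_0^\infty(1+\zeta)^{2r+4}|\alpha(\zeta)|^2d\zeta\le C[g]^2.$$
By Cauchy–Schwarz, $(1+\zeta)\alpha(\zeta)$ is integrable. The representation thus extends to $X\in(0,1)$ by continuity. Represent $\tilde h=h\circ\Phi^{-1}$ in the same way, with $\gamma$ in place of $\alpha$.

Both sets of frequencies are positive, so we may substitute $(\zeta_1,\zeta_2)=((1-w)\zeta,w\zeta)$ with $0<w<1$. This is the Fourier slice argument of tomography, and it gives
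$$\tilde g(X)\tilde h(Y)=\int_0^1\Psi_w\bigl((1-w)X+wY\bigr)\,dw,\qquad\Psi_w(t)=\int_0^\infty\alpha((1-w)\zeta)\,\gamma(w\zeta)\,e^{i\zeta t}\zeta\,d\zeta.\tag{5}$$
Here $\int_0^1\sup_t(|\Psi_w|+|\Psi_w'|)\,dw<\infty$. By Plancherel's theorem,
$$\int_0^1\|\Psi_w'\|_{H^r}^2\,dw\le C\iint(1+\zeta_1+\zeta_2)^{2r+3}|\alpha(\zeta_1)\gamma(\zeta_2)|^2\,d\zeta_1d\zeta_2\le C[g]^2[h]^2.\tag{6}$$

In (5) take $X=\Phi(x/\sqrt s)$ and $Y=\Phi((x-a)/\sqrt s)$. Then $(1-w)X+wY$ is exactly $F_s(x)$ for the prior $G_w$. The integral of the left side of (5) over $x$ is $\sqrt s\,\rho(a/\sqrt s)$.

Now differentiate in $s$, using $\partial_sF_s=f_s'/2$. This is justified because $|f_s'(x)|$ has an integrable majorant, uniformly in $w$ and locally in $s$. Substituting $t=F_s(x)$ and $u=a/\sqrt s$, we obtain
$$s^{-1/2}\{\rho(u)-u\rho'(u)\}=-\int_0^1\!\!\int_0^1\Psi_w'(t)\,b_{G_w}(s,t)\,dt\,dw.$$
Summing over the levels gives $\Lambda(\rho)=-\iint\Psi_w'D_w\,dt\,dw$. The lemma follows from (6) and Cauchy–Schwarz. ∎

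Next we choose $g$ and $h$ so that $\rho$ is nearly a pure frequency.

**Lemma 5.4.** *There is a constant $C_1$ with the following property. For each integer $N\ge\max(48,a+2)$ there is a function $\rho_N$, holomorphic on $|\operatorname{Im}u|<1/8$, such that*

1. *$|\rho_N(u)-1|\le Ce^{-N}$ on the part of this strip where $|\operatorname{Re}u|\le a+2$;*
2. *$|\Lambda(e^{i\omega u}\rho_N)|\le e^{C_1N^2}\mathcal D$ for all real $\omega$ with $|\omega|\le N^3$.*

*Proof.* Let $L=8N$, and set
$$g_0(y)=Z^{-1}e^{-(y^2-N^2)^2},\qquad h_0(y)=e^{-(y/L)^{4L}},\qquad\rho_N(u)=\int_{\mathbb R} g_0(y)h_0(y-u)\,dy.$$
Here $Z$ makes $g_0$ a probability density. Integrating over $|y-N|\le1/N$ shows that $Z^{-1}\le CN$.

On $|\operatorname{Im}y|\le1/8$ we have $|h_0|\le e$. This is clear if $|y|\le L$, and otherwise $(y/L)^{4L}$ has argument in $[-1,1]$. So $\rho_N$ is holomorphic on the strip. Also $|h_0(y)-1|\le2^{1-4L}$ for $|y|\le4N$, and $g_0$ has mass at most $Ce^{-N}$ outside $[-2N,2N]$. This proves the first claim.

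For $0\le\omega\le N^3$, let $g=e^{-i\omega y}g_0$ and $h=e^{i\omega y}h_0$. The function $\rho$ of Lemma 5.3 is then $e^{-i\omega u}\rho_N$. The opposite sign of $\omega$ follows by conjugation, since $\Lambda$ and $\rho_N$ are real. It remains to show that $[g]$ and $[h]$ are at most $e^{CN^2}$.

*Bound on $[g]$.* For $y\in\mathcal X$ put $\sigma=\operatorname{Re}y^2$, $\sigma_-=\max(-\sigma,0)$ and $d=|\sigma-N^2|$. Then
$$|g(y)|\le CN\exp(N^3\operatorname{Im}y-d^2).$$
If $\sigma\ge N^2/2$, then $|\operatorname{Re}y|\ge N/\sqrt2$, and the definition of $\mathcal X$ gives $\operatorname{Im}y\le7/N$.

If $\sigma<N^2/2$, we use $(\operatorname{Im}y)^2=(|y|^2-\sigma)/2$ to get $\operatorname{Im}y\le\sqrt{\sigma_-}+3$. In this case $N^3\sqrt{\sigma_-}\le d^2/2$ and $3N^3\le N^4/16\le d^2/4$.

In both cases,
$$|g(y)|\le CN\exp(7N^2-d^2/4).$$
Since $|y|^2\le N^2+d+3\pi$ and $|g^{(j)}/g|\le C(N+|y|)^{3j}$ for $j\le r+2$, it follows that $[g]\le e^{CN^2}$.

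*Bound on $[h]$.* On $\mathcal X$ we have $|e^{i\omega y}|\le1$. Put $\tau=|y/L|^{4L}$. If $|y|\ge L$, then $y^2$ makes an angle of at most $15/L^2$ with the real axis, so $\operatorname{Re}(y/L)^{4L}\ge\tau/2$. Hence $|h|\le e^{2-\tau/2}$ on all of $\mathcal X$.

Moreover, $|h^{(j)}/h|\le C(N^3+\tau)^j$ for $j\le r+2$. Finally, $|y|^2\le4L^2+\sqrt\tau$, because $\tau\ge|y|^4$ when $|y|\ge2L$. These three bounds give $[h]\le e^{CN^2}$. ∎

To remove the error $\rho_N-1$ we use a weighted Fourier norm. Put $W(\omega)=\exp(2C_1|\omega|^{2/3})$, so that $W(\omega+\omega')\le W(\omega)W(\omega')$. For smooth, compactly supported $\varphi(u)=\int\hat\varphi(\omega)e^{i\omega u}d\omega$, define $\|\varphi\|_W=\int|\hat\varphi|\,W$.

Fix an even cutoff $\chi$ supported in $[-1/4,1/4]$, with
$$\chi(0)=1,\qquad\sum_{l\in\mathbb Z}\chi(u-l/4)=1,\qquad|\chi^{(n)}|\le C^{n+1}(n!)^{5/4}.$$
For example, convolve the indicator of $[-1/8,1/8]$ with an even probability density of Gevrey order $5/4$ supported in that interval.

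**Lemma 5.5.** *Let $0<\ell\le1$. If $\varphi$ is holomorphic and bounded by $B$ within distance $\ell$ of $[v-1/4,v+1/4]$, then $\|\chi(\cdot-v)\varphi\|_W\le Be^{C/\ell^2}$.*

*Proof.* Let $\eta>0$. Cauchy's estimate and the inequality $x^n\le\sqrt{n!}\,e^{x^2/2}$ give, on the interval,
$$|\varphi^{(n)}|\le Bn!\,\ell^{-n}\le B'\eta^n(n!)^{3/2},\qquad B'=Be^{1/(2\eta^2\ell^2)}.$$
Also $|\chi^{(n)}|\le C_\eta\eta^n(n!)^{3/2}$. By Leibniz's rule, the $n$-th derivative of the product is at most $C_\eta B'(2\eta)^n(n!)^{3/2}$.

Integrate by parts $n$ times, and optimize using $\inf_n n!\,x^{-n}\le2e^{-x/2}$. The Fourier transform of the product is then at most
$$3C_\eta B'\exp\bigl\{-\tfrac34(|\omega|/2\eta)^{2/3}\bigr\}.$$
Choose $\eta$ with $\tfrac34(2\eta)^{-2/3}=2C_1+1$, and integrate against $W$. ∎

*Proof of Proposition 5.1.* Let
$$S=\sup_{\omega\in\mathbb R}|\Lambda(e^{i\omega u})|/W(\omega).$$
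This is finite, because $\Lambda(e^{i\omega u})$ grows at most linearly in $\omega$. Fourier inversion gives
$$|\Lambda(e^{i\omega u}\varphi)|\le S\,W(\omega)\,\|\varphi\|_W.\tag{7}$$

The functional $\Lambda$ only sees a neighborhood of $[0,a]$. There, $1-\rho_N$ agrees with
$$\varphi_N=(1-\rho_N)\sum_{l=-1}^{\lceil4a\rceil+1}\chi(\cdot-l/4).$$
Lemmas 5.4 and 5.5, with $\ell=1/16$, give $\|\varphi_N\|_W\le Cae^{-N}$. So there is an integer $N_0\le Ca$ such that Lemma 5.4 applies and $\|\varphi_N\|_W\le1/2$ for all $N\ge N_0$.

Given $\omega$, take $N=N_0+\lceil|\omega|^{1/3}\rceil$, so that $N^2\le2(N_0+1)^2+2|\omega|^{2/3}$. Then
$$|\Lambda(e^{i\omega u})|\le|\Lambda(e^{i\omega u}\rho_N)|+|\Lambda(e^{i\omega u}\varphi_N)|\le W(\omega)\bigl\{e^{2C_1(N_0+1)^2}\mathcal D+S/2\bigr\}.$$
Dividing by $W(\omega)$, taking the supremum and rearranging yields
$$S\le e^{Ca^2}\mathcal D.\tag{8}$$

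Finally, with $\operatorname{sinc}x=(\sin x)/x$, let
$$\varphi(u)=\operatorname{sinc}^2\bigl(\pi(a^2/u^2-1)/\delta\bigr).$$
This function has a double zero at each $u_j$ with $j\ge1$. At $u_0=a$ it equals 1 and has derivative 0. Hence $\Lambda(\chi(\cdot-a)\varphi)=c_0=-1$.

Take $\ell=\frac14\min\{1,(a\delta)^{1/3}\}$. Within distance $\ell$ of $[a-1/4,a+1/4]$ we have $|u|\ge a/2$, and so $|\operatorname{Im}(a^2/u^2)|\le16\ell/a$. Since $|\operatorname{sinc}x|\le e^{|\operatorname{Im}x|}$, Lemma 5.5 applies with $B=\exp\{32\pi\ell/(a\delta)\}$. Then (7) at $\omega=0$ gives
$$1\le S\exp\bigl\{C\bigl(1+(a\delta)^{-2/3}\bigr)\bigr\}.$$
Together with (8), this proves the proposition. ∎

### 5.3 Proof of Theorem 2.2

Draw the means independently from $G=G_w$. Let $q_k$ be the density of the $k$-th order statistic of $p$ uniform variables, and put
$$|g|_p^2=\frac1p\sum_{k=1}^p\langle g,q_k\rangle^2.$$
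Conditioning on the noisy vector gives $\mathrm E\beta_k(\mu;s)=\langle b_G(s),q_k\rangle$. By (1), it follows that $\mathrm E\beta_k(z;j\delta)=\langle b_G(s_j),q_k\rangle$.

Write $T=-f_1'/f_1$, so that $\mathrm E[\mu_i\mid z]=z_i-T(z_i)$ and $\mathrm ET(z_{(k)})=\langle b_G(1),q_k\rangle$. Orthogonality and Jensen's inequality give
$$\mathrm E\|\hat\mu-\mu\|^2=1-\|b_G(1)\|^2+\frac1p\sum_k\mathrm E\bigl(\hat\beta_k-T(z_{(k)})\bigr)^2\ge1-\|b_G(1)\|^2+|D_w|_p^2.$$
Jensen's inequality also gives $\mathrm E\|\beta(\mu;1)\|^2\ge|b_G(1)|_p^2$. Therefore
$$\mathrm ER_p(\hat\beta,\mu)\ge|D_w|_p^2-\bigl(\|b_G(1)\|^2-|b_G(1)|_p^2\bigr).\tag{9}$$

We use two classical facts about the orthonormal Legendre expansion on $(0,1)$.

First, $|g|_p^2$ is the quadratic form of the Bernstein–Durrmeyer operator of degree $p-1$. By Derriennic (1981), if $g$ has Legendre coefficients $g_l$, then
$$|g|_p^2=\sum_{l=0}^{p-1}\lambda_lg_l^2,\qquad\lambda_l=\prod_{i=1}^l\frac{p-i}{p+i}.$$
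In particular $1-l(l+1)/p\le\lambda_l\le1$. So the term in parentheses in (9) lies in $[0,1]$ and tends to zero for each $w$. It does not involve the weights.

Second, let $\Pi$ be the projection onto polynomials of degree at most $\sqrt p/2$. Then $\|\psi-\Pi\psi\|\le C_rp^{-r/2}\|\psi\|_{H^r}$ (Canuto and Quarteroni, 1982). For these degrees $\lambda_l\ge1/2$, so
$$\|D_w\|_{-r}\le\|\Pi D_w\|+C_rp^{-r/2}\|D_w\|\le\sqrt2\,|D_w|_p+C_rp^{-r/2}(1+p^A).$$

Choose an integer $r>2A$ and integrate (9) over $w$. The average regret is at least $\mathcal D^2/4-o(1)$, uniformly over $\mathcal W_p(\delta,A)$. The maximum over $\{0,a\}^p$ is at least this average, and Proposition 5.1 completes the proof. ∎

### 5.4 Proof of Theorem 2.3

For the lower bound, apply Theorem 2.2 with $a=\min(M,\delta^{-1/4})$. This choice gives $a^2+(a\delta)^{-2/3}\le2\Gamma$.

For the upper bound we prove two estimates, for $m\ge1$ and $s\ge1$, with $C$ absolute. For every $G$,
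$$\|\partial_s^mb_G(s)\|\le(Cm^2)^m.\tag{10}$$
If $G$ is supported in $[-M,M]$, then also
$$\|\partial_s^mb_G(s)\|\le(M+\sqrt m)\bigl\{CmM(M+\sqrt m)\bigr\}^m.\tag{11}$$
By rescaling $G$, it suffices to treat $s=1$.

Fix $t$. The quantile $Q(s)=F_s^{-1}(t)$ solves
$$Q'(s)=-\tfrac12(f_s'/f_s)(Q(s))=\tfrac12b_G(s,t).\tag{12}$$
Let $x_0=Q(1)$. Let $\mathrm E_0$ denote posterior expectation given $z=x_0$, and put $\epsilon=x_0-\mu$. Following Gao and Jiao (2026), we control $f_s(x)$ at complex arguments by reweighting this posterior. Below, $\eta>0$ is a small absolute constant.

*Proof of (10).* Put $H=1+\log_2\mathrm E_0e^{\epsilon^2/4}$, so that $\mathrm E_0e^{\epsilon^2/(4H)}\le2$. We have
$$\frac{f_s(x)}{f_1(x_0)}=\mathrm E_0e^Z,\qquad Z=\frac{\epsilon^2}2-\frac{(\epsilon+x-x_0)^2}{2s}-\frac12\log s.$$
For complex $|x-x_0|\le\eta/\sqrt H$ and $|s-1|\le\eta/H$, we have $|Z|\le C\eta\{1+\epsilon^2/(4H)\}$. By Jensen's inequality,
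$$|\mathrm E_0e^Z-1|\le(2e)^{C\eta}-1\le1/2.$$
Cauchy's estimate then gives $|f_s'/f_s|\le C\sqrt H$ on the polydisc with half these radii.

By Picard's theorem, the solution of (12) is holomorphic and stays in that polydisc for $|s-1|\le1/(CH)$. Hence $|\partial_s^mb_G(1,t)|\le m!\,(CH)^{m+1}$. As a function of $t$, $H$ satisfies $\int_0^12^Hdt=2\sqrt2$. So $\|H^{m+1}\|\le(Cm)^{m+1}$, and (10) follows.

*Proof of (11).* Put $B=M+|x_0|$. We have
$$-\frac{f_s'(x)}{f_s(x)}=\frac1s\Bigl(x-\frac{\mathrm E_0[\mu e^{Z'}]}{\mathrm E_0e^{Z'}}\Bigr),\qquad Z'=\mu\Bigl(\frac xs-x_0\Bigr)-\frac{\mu^2}2\Bigl(\frac1s-1\Bigr).$$
For $|x-x_0|\le\eta/M$ and $|s-1|\le\eta/(MB)$, we have $|Z'|\le5\eta$, and so $|f_s'/f_s|\le CB$. The same argument gives a disc of radius $1/(CMB)$, and
$$|\partial_s^mb_G(1,t)|\le CB\,m!\,(CMB)^m.$$
For uniform $t$, $B$ is stochastically at most $2M+|N(0,1)|$. So $\|B^{m+1}\|\le\{C(M+\sqrt m)\}^{m+1}$, and (11) follows.

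For the iterated bootstrap, $D_G$ is, up to sign, an $m$-th forward difference with step $\delta$. Thus
$$\|D_G\|\le\delta^m\sup_{s\ge1}\|\partial_s^mb_G(s)\|.$$
Take $m=\lfloor\kappa\Gamma\rfloor$ with $\kappa$ small, and suppose $m\ge1$.

- If $\Gamma=\delta^{-1/2}$, then (10) gives $\|D_G\|\le(C\kappa^2)^m\le e^{-m}$.
- Otherwise $M^2\le\Gamma$ and $M\delta=\Gamma^{-3/2}$. Then (11) gives $\|D_G\|\le2\sqrt\Gamma\,(2C\kappa)^m\le2\sqrt\Gamma\,e^{-m}$.

In both cases, and by (3) also when $m=0$,
$$\|D_G\|^2\le4\Gamma e^{-2m}\le Ce^{-\kappa\Gamma}.$$
Every sequence of mean vectors in $[-M,M]^p$ has a subsequence whose empirical distributions converge. Applying Lemma 2.1 along such subsequences finishes the proof. ∎

### 5.5 Proof of Theorem 3.1

Put $T_0=-I$, and let $\varepsilon$ be the supremum of $\|\sum_{j=0}^mT_jb_G(s_j)\|$ over compactly supported $G$. By Lemma 2.1, it suffices to bound $\varepsilon$ from below. We reduce to scalar weights by an averaging argument of Hunt–Stein type.

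Regard $L^2(0,1)$ as a subspace of $L^2(\mathbb R)$, and let each $T_j$ vanish on its orthogonal complement. Define unitary maps $U_{x,h}g(t)=h^{-1/2}g((t-x)/h)$.

Consider a finite mixture of compactly supported priors, and translate the components ever farther apart. Near each component, the others contribute only a constant to $F_s$ in the limit. So the function $b(s)$ of the mixture converges almost everywhere to those of the components, placed side by side on intervals whose lengths are the mixing weights. Similarly, $b(s)\to0$ pointwise for the uniform prior on $[-n,n]$ as $n\to\infty$. Both limits also hold in $L^2$, by (3).

Fix a compactly supported $G$ and $h\in(0,1)$, and put $e_x=\sum_jT_jU_{x,h}b_G(s_j)$. Take disjoint intervals $(x_l,x_l+h)\subset(0,1)$. Placing copies of $G$ on these intervals and wide uniform priors on the gaps shows that
$$\Bigl\|\sqrt h\sum_le_{x_l}\Bigr\|\le\varepsilon.$$
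This holds for every subfamily of the intervals, so any signed sum has norm at most $2\varepsilon$. Averaging over signs gives $h\sum_l\|e_{x_l}\|^2\le4\varepsilon^2$. Averaging over shifts of a grid of spacing $h$ then gives $\int_0^{1-h}\|e_x\|^2dx\le4\varepsilon^2$.

Consequently the operators $T_j^h=\int_0^{1-h}U_{x,h}^*T_jU_{x,h}\,dx$ satisfy
$$\Bigl\|\sum_jT_j^hb_G(s_j)\Bigr\|_{L^2(\mathbb R)}\le2\varepsilon\quad\text{for every compactly supported }G.\tag{13}$$
Let $(\bar T_j)$ be a joint limit point, in the weak operator topology, of the averages $n^{-1}\int_n^{2n}T_j^{\exp(-\lambda)}d\lambda$. The bound (13) passes to $(\bar T_j)$, and $\bar T_0=-I$ on $L^2(\mathbb R)$.

We have $U_{x,h}U_{x',h'}=U_{x+hx',hh'}$. So conjugating $T_j^h$ by a fixed $U_{x',h'}$ gives $T_j^{hh'}+O(h)$ in operator norm. Each $\bar T_j$ therefore commutes with translations and positive dilations, and so is a Fourier multiplier that is constant on each half-line. That is, $\bar T_j=c_jI+d_j\mathcal H$, where $\mathcal H$ is the Hilbert transform, $c_j$ and $d_j$ are real, and $c_0=-1$.

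Reflecting $G$ replaces $b_G(s,t)$ by $-b_G(s,1-t)$, and this reflection anticommutes with $\mathcal H$. So (13) also holds for the operators $c_jI-d_j\mathcal H$. Averaging the two gives $\|\sum_jc_jb_G(s_j)\|\le2\varepsilon$ for every compactly supported $G$. Proposition 5.1, with $r=1$ and $a=\delta^{-1/4}$, now gives $2\varepsilon\ge\exp(-C\delta^{-1/2})$. ∎

### 5.6 Proof of Theorem 3.2

Fix $p$ and $v\in(0,1)$, and let $\phi_s$ be the $N(0,sI_p)$ density. We claim that $\phi_{v/2}$ lies in the closed span of $\{\phi_{j-v/2}:j\ge1\}$ in $L^1(\mathbb R^p)$.

Suppose a bounded function $g$ annihilates this family. The function $s\mapsto\int g\phi_s$ is holomorphic for $\operatorname{Re}s>0$ and bounded by $\|g\|_\infty(|s|/\operatorname{Re}s)^{p/2}$. It vanishes on an arithmetic progression, so it vanishes identically by Carlson's theorem. The claim follows from the Hahn–Banach theorem.

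By (1), $\beta(\cdot\,;s)=\beta(\cdot\,;v/2)*\phi_{s-v/2}$ for $s>v/2$, and $\beta(\cdot\,;v/2)$ is bounded. So $\beta(\cdot\,;v)$ is a uniform limit of members of $\mathcal W_p(1,\infty)$. The infimum in the theorem is therefore at most the worst-case regret of the correction $\beta(z;v)$. By Lemma 2.1 and (10) with $m=1$, that regret has upper limit at most $Cv^2$. Now let $v\to0$. ∎
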